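# Pair-wise Inconsistency in Markov Networks: The Optimal Gap Is Cubic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Hua and Wu call two neighboring Gaussian measurements inconsistent if the variance on their edge has a non-zero fixed point under a Bayesian EM iteration. For two sources they give two thresholds on a Mahalanobis distance, one certifying consistency and the other inconsistency. The ratio of the thresholds, which we call the gap, is $O(\sqrt C)$ when the covariances have condition number at most $C$.

We determine how this extends to connected networks with identity couplings. Fix a dimension $n\ge2$ and a bound $N\ge3$ on the number of sources. Among all statistics that scale quadratically with the data, the best worst-case gap is $\Theta(C^3)$. The lower bound is an explicit chain of three planar sources. A polynomial-time statistic attains gap $\mathrm{poly}(N)\,C^3\log(4C)$. In each fixed dimension $n\ge3$, with $N$ part of the input, it is NP-hard to approximate within $C^{3-\epsilon}$ the squared data scale at which a pair first becomes inconsistent.

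## 1 Introduction

A tracker that follows several parts of an object must combine their measurements, each given by a mean and a covariance. Some measurements are false. Many are also strongly anisotropic, since a patch on a contour locates the target across the contour but hardly at all along it. Before fusing them, one would like to know which pairs are in conflict.

Hua and Wu [1] place the sources on a Markov network and estimate a variance for every edge by a Bayesian EM iteration. A pair is inconsistent if its variance has a non-zero fixed point. For a network of two sources, they prove consistency when a normalized squared Mahalanobis distance is below $4$, and inconsistency when it is at least $2+\sqrt{C_p}+1/\sqrt{C_p}$. Here $C_p$ is the condition number of the summed covariance. The ratio of these thresholds is at most $\sqrt C$ if each covariance has condition number at most $C$. For larger networks, they propose running the iteration from a suitable initialization.

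This leaves two questions: (a) how close can the two thresholds be for a pair inside a network, and (b) can an efficient algorithm do better than a threshold test?

We answer both for identity couplings, as far as the worst-case exponent of $C$ is concerned. With three sources in the plane, every quadratically homogeneous statistic can be forced to have gap $\Omega(C^3)$, regardless of its computational cost. The reason is that moving a false measurement farther away can make an inconsistent pair consistent. We give an efficient test with exponent $3$ on every connected network. In fixed dimension $n\ge3$, we also show that no polynomial-time algorithm locates the onset of inconsistency with a smaller exponent, unless P = NP.

The closest earlier result is the two-source theorem of [1], and we know of no published extension of it to a specified pair in a network. Sparse Bayesian learning has related pruning criteria [2, 3], but they concern one variance in a marginal likelihood, with the others held fixed. In convex fusion problems, fused variables are known to separate again along the regularization path [4, 5]. Here we determine the worst-case extent of such a reversal for the non-convex model of [1].

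Bounds on least-squares solutions that hold for all weights are due to Stewart [6], among others, and to Vavasis for networks [7]. Tunçel [8] proved that the associated constant is hard to approximate for general matrices. Those results do not require the weights to be a fixed point. We borrow three standard ideas: the link between reweighting and logarithmic penalties [9], the discrete Kato inequality [10], and the encoding of satisfiability by disjoint routes, in the style of [11].

## 2 Formulation of multi-source integration

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes and $m$ edges. Node $k$ has a measurement $z_k\in\mathbb R^n$, a positive definite covariance $\Sigma_k$, and precision $W_k=\Sigma_k^{-1}$. Write $Z=(z_k)$. Let $w_k$ be the smallest eigenvalue of $W_k$, and let $C$ bound the condition numbers:
$$w_kI\preceq W_k\preceq Cw_kI. \tag{1}$$
No relation between different $w_k$ is assumed. We write $|x|$ for the Euclidean norm and $\|x\|_W^2=x^TWx$. Logarithms are natural.

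We use identity couplings, that is, $A_{kl}=I$ and $\mu_{kl}=0$ in the notation of [1]. Offsets of the form $\mu_{kl}=p_k-p_l$, as in their flow-based tracker, reduce to this case by translation. Our lower bounds apply to their general model as well, since it contains this case.

Given edge variances $s_{kl}\ge0$, the E-step minimizes
$$\sum_k\|x_k-z_k\|_{W_k}^2+\sum_{\{k,l\}\in E}\frac{|x_k-x_l|^2}{s_{kl}}, \tag{2}$$
where $s_{kl}=0$ imposes $x_k=x_l$. The M-step replaces $s_{kl}$ by $|x_k-x_l|^2/n$. As in the theorem of [1], the E-step is exact and no regularization constant is added.

By the optimality conditions for Eq. 2, fixed points correspond to configurations $x$ for which there are *forces* $F_{kl}=-F_{lk}$ with
$$W_k(z_k-x_k)=\sum_{l\sim k}F_{kl},\qquad |x_k-x_l|^2F_{kl}=n(x_k-x_l). \tag{3}$$
We call such an $x$ *balanced*. An edge of length $\ell>0$ carries a force of size $n/\ell$, and an edge of length zero may carry any force. We will use two consequences.

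**Partitions.** Partition $V$ into connected parts. On configurations that are constant on each part, define
$$\mathcal E(x)=\frac12\sum_k\|x_k-z_k\|_{W_k}^2+n\sum_{\text{edges }\{k,l\}\text{ between parts}}\log|x_k-x_l|. \tag{4}$$
A local minimum at which adjacent parts have different values is balanced. Indeed, stationarity gives the first equation of (3) summed over each part. Forces on a spanning tree of the part then balance its individual nodes.

**Leaves.** Let $p$ be a leaf with neighbor $r$ and $z_p=0$. Suppose $x$ is balanced and $x_p\ne x_r$. Then $H=F_{rp}$ equals $W_px_p$, and $x_r=x_p+sH=(\Sigma_p+sI)H$ with $s|H|^2=n$. Hence
$$\|x_r\|_{W_p}^2=\|x_p-sH\|_{W_p}^2+4n\ge4n,\qquad x_r^TH\ge n,\qquad |H|\le\|W_p\|\,|x_r|. \tag{5}$$

## 3 Criteria for measurement inconsistency

**Definition 3.1** ([1]). An adjacent pair $\{i,j\}$ is *inconsistent* if some fixed point has $s_{ij}>0$, or equivalently if some balanced $x$ has $x_i\ne x_j$. Otherwise it is *consistent*.

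The next definition keeps only the scaling property of a squared Mahalanobis distance.

**Definition 3.2.** Fix the graph, the covariances and the pair. A *test* consists of a function $d(Z)\ge0$, with $d(tZ)=t^2d(Z)$ for $t>0$, and thresholds $0<B_0\le B_1$. For every $Z$, the pair must be consistent if $d(Z)<B_0$ and inconsistent if $d(Z)\ge B_1$. The *gap* of the test is $B_1/B_0$.

Our test for $\{i,j\}$ uses two bottleneck quantities. Paths include their endpoints and may consist of one node.

- $\beta_k$ is the minimum, over paths from $\{i,j\}$ to $k$, of the largest $w_l$ on the path.
- $\omega$ is the largest number for which there are two vertex-disjoint paths, one from $i$ and one from $j$, each ending at a node with $w_l\ge\omega$.

Set
$$\theta_k=\frac{\min(\beta_k,\omega)}{\beta_k^2},\qquad \Lambda=\frac1n\min_{\bar x\in\mathbb R^n}\sum_k\theta_k\,|W_k(z_k-\bar x)|^2. \tag{6}$$

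**Theorem 3.3.** In the model of Section 2, the following hold for every edge $\{i,j\}$.

(a) From any edge variances, one EM iteration gives $s_{ij}^{\rm new}\le N^2C\Lambda\,s_{ij}$. In particular, the pair is consistent if $\Lambda<1/(N^2C)$.

(b) The pair is inconsistent if $\Lambda\ge90N^5m\,C^2\log(4C)$.

The proof is in App. A. This test has gap $90N^7m\,C^3\log(4C)$. The next theorem shows that the exponent $3$ is necessary.

**Theorem 3.4.** Let $K\ge10^4$. On the path $1$–$2$–$3$ in the plane, with $x=(\xi,\eta)$, define
$$\begin{aligned}\|x\|_{W_1}^2&=\tfrac23(\xi-6\eta)^2+K\eta^2,\\ \|x\|_{W_2}^2&=(\xi-4\eta)^2+K(\xi-5\eta)^2,\\ \|x\|_{W_3}^2&=9\eta^2+(\xi-15\eta)^2/K.\end{aligned}$$
Take $z_1=(15/2+30/K,\ 5/K)$ and $z_2=z_3=0$. All condition numbers are at most $700K$, and:

(a) The pair $\{2,3\}$ is inconsistent for $Z$.

(b) It is consistent for $tZ$ whenever $200\le t\le K^{3/2}/10$.

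(c) Every test for this pair has gap at least $K^3/100$.

The proof is in App. B. Let $g_{N,n}(C)$ be the infimal gap of a test, in the worst case over all pairs in connected networks with at most $N$ nodes, dimension $n$ and condition numbers at most $C$.

**Corollary 3.5.** In the model of Section 2, for fixed $N\ge3$ and $n\ge2$, we have $g_{N,n}(C)=\Theta(C^3)$ as $C\to\infty$.

The proof, which removes the logarithm, is in App. C. We add three remarks.

- Three sources are needed. By Eq. 14 of [1], two sources are inconsistent exactly when $\max_{s>0}s|(\Sigma_1+\Sigma_2+sI)^{-1}(z_1-z_2)|^2\ge n$. This is a test with gap $1$.
- Anisotropy is needed. For scalar or isotropic measurements $C=1$, so the gap is bounded in terms of $N$ alone, however unequal the variances are.
- The polynomial in $N$ has not been optimized.

## 4 Complexity of detecting inconsistency

An algorithm need not compare a homogeneous statistic with thresholds. For instance, Criterion 3.2 of [1] runs the iteration itself. The following theorem applies to all efficient procedures.

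**Theorem 4.1.** Fix $n\ge3$ and $0<\epsilon\le1$. Consider an edge in a network of Section 2 with rational data and largest condition number $C$. It is NP-hard to distinguish the following cases, even when $N\le C^\epsilon$.

(a) The pair is inconsistent for $Z$.

(b) The pair is consistent for $tZ$ for every $t>0$ with $t^2\le C^{3-\epsilon}$.

The proof is in App. D. Unless P = NP, no polynomial-time combination of an initialization, EM iterations and a stopping rule decides Definition 3.1 in these dimensions.

Let $t_*$ be the infimum of the $t>0$ for which the pair is inconsistent for $tZ$. Theorem 3.3 confines $t_*^2$ to an interval with endpoint ratio $\mathrm{poly}(N)\,C^3\log(4C)$. This takes polynomial time: the $\beta_k$ are bottleneck path values, $\omega$ is found by maximum flow, and Eq. 6 is a least-squares problem. The proof uses only Eq. 1, so rational approximations to the $w_k$ suffice, at the cost of doubling $C$.

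Conversely, achieving the ratio $N^kC^{3-\epsilon}$ is NP-hard for every fixed $k\ge0$ and $n\ge3$. This follows from Theorem 4.1 with $\epsilon/(k+2)$ in place of $\epsilon$.

## 5 Illustrative numerical example

Take $K=10^4$ in Theorem 3.4. Measurements 2 and 3 coincide, and measurement 1 is false.

| Scale $t$ of the false measurement | Pair $\{2,3\}$ |
|---|---|
| $t=1$ | inconsistent |
| $200\le t\le10^5$ | consistent |
| all sufficiently large $t$ | inconsistent, by Theorem 3.3(b) |

Every test for this pair has gap at least $10^{10}$. At the same bound on the condition number, the two-source criteria of [1] have gap below $700$.

The intuition is as follows. Nodes 1 and 2 are each held near a line, and the lines cross near the origin. At $t=1$, node 1 drags node 2 along its line, far enough to separate it from node 3. For large $t$, a stretched edge $\{1,2\}$ is too weak to do this, because its force is inversely proportional to its length.

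The alternative is $x_1\approx x_2$, which puts both near $(5t/K,0)$. Node 3 has variance of order $K$ in that direction, so it reacts only when $t^2/K^3$ is of order one.

## 6 Conclusions and future work

With identity couplings, the optimal worst-case gap for a pair in a network of bounded size is cubic in the condition number, once there are three sources and two dimensions. In dimension at least three, the same exponent limits polynomial-time algorithms on networks of unbounded size, unless P = NP.

Our constructions use large condition numbers and do not describe typical tracking data. We leave open the optimal dependence on $N$, the complexity of Definition 3.1 for $n\le2$, and upper bounds for general affine couplings.

## A Proof of Theorem 3.3

**(a)** The minimizer of Eq. 2 converges to the constrained minimizer as variances decrease to zero. We may therefore assume that all $s_{kl}>0$.

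Let $M$ be the positive definite operator
$$(MU)_k=W_kU_k+\sum_{l\sim k}(U_k-U_l)/s_{kl}.$$
For any $\bar x$, the E-step satisfies $M(x_k-\bar x)_k=(W_k(z_k-\bar x))_k$.

Fix a unit vector $q$. Let $b_i=-b_j=q/\sqrt{s_{ij}}$, let $b_k=0$ elsewhere, and put $U=M^{-1}b$. By symmetry of $M$,
$$\frac{q^T(x_i-x_j)}{\sqrt{s_{ij}}}=\sum_kU_k^TW_k(z_k-\bar x). \tag{7}$$
It suffices to prove
$$|U_k|^2\le NC\theta_k\quad\text{for all }k. \tag{8}$$
Indeed, Cauchy–Schwarz in Eq. 7 then gives $|x_i-x_j|^2/s_{ij}\le N^2Cn\Lambda$.

We have $U^TMU=b^TU$ and $(b^TU)^2\le|U_i-U_j|^2/s_{ij}\le U^TMU$. Hence
$$\sum_k\|U_k\|_{W_k}^2\le U^TMU\le1. \tag{9}$$

Suppose $U_k\ne0$, and consider the component of $\{l:|U_l|\ge|U_k|\}$ that contains $k$. At a node $l$ maximizing $|U_l|$ on this component, $U_l^T(MU)_l>0$. Thus $b_l\ne0$, and the component meets $\{i,j\}$. By the definition of $\beta_k$, it contains a node $l$ with
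$$w_l\ge\beta_k,\qquad |U_l|\ge|U_k|. \tag{10}$$
If $\beta_k\le\omega$, Eqs. 9 and 10 give $|U_k|^2\le1/\beta_k=\theta_k$.

Suppose instead that $\beta_k>\omega$. There are no two disjoint paths from $\{i,j\}$ to $Y=\{l:w_l>\omega\}$. By Menger's theorem, a single node $v$ meets all such paths. Let $R$ be the set reachable from $\{i,j\}\setminus\{v\}$ in $G-v$, and let $X=V\setminus R$. Then $Y\subseteq X$. Every node of $X\setminus\{v\}$ has $b_l=0$ and has all its neighbors in $X$.

Consequently, for $l\in X$, the vector
$$W_lU_l+\sum_{l'\in X,\ l'\sim l}(U_l-U_{l'})/s_{ll'} \tag{11}$$
vanishes unless $l=v$. Call its value at $v$ $J$. Summing over $X$, and using $\sum_{l\in V}W_lU_l=\sum_lb_l=0$, gives $J=-\sum_{l\in R}W_lU_l$. On $R$ we have $W_l\preceq C\omega I$, so Eq. 9 gives $|J|\le\sqrt{NC\omega}$.

Take the inner product of (11) with $\hat U_l=U_l/|U_l|$, interpreted as zero if $U_l=0$, and sum over $X$. Each edge contributes $(\hat U_l-\hat U_{l'})^T(U_l-U_{l'})/s_{ll'}\ge0$. Therefore $\sum_{l\in X}w_l|U_l|\le|J|$. The node in Eq. 10 lies in $Y$, so $|U_k|\le\sqrt{NC\omega}/\beta_k$. This proves Eq. 8.

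**(b)** For a nonempty node set $S$, put
$$W_S=\sum_{k\in S}W_k,\qquad w_S=\sum_{k\in S}w_k,\qquad y_S=W_S^{-1}\sum_{k\in S}W_kz_k.$$
For disjoint $S,T$, put $H_{ST}=(W_S^{-1}+W_T^{-1})^{-1}$ and $d(S,T)=\|y_S-y_T\|^2_{H_{ST}}$. Completing the square gives
$$\|u\|_{H_{ST}}^2=\min_{a-a'=u}\big(\|a\|_{W_S}^2+\|a'\|_{W_T}^2\big). \tag{12}$$
The matrix $H_{ST}$ is dominated by both $W_S$ and $W_T$, and it increases with $S$ and $T$. By Eq. 1, it lies between $hI$ and $ChI$, where $h=(1/w_S+1/w_T)^{-1}$.

Call $(S,T)$ *admissible* if the sets are disjoint and connected, one containing $i$ and the other $j$. Let $\delta$ be the maximum of $d(S,T)$ over admissible pairs. Every such pair satisfies
$$|y_S-y_T|^2\le\delta\,(1/w_S+1/w_T). \tag{13}$$

*Step 1: $n\Lambda\le18N^3C^2\delta$.* Let $P,Q$ be the paths defining $\omega$, and choose $\bar x=y_Q$. Fix $k$, and put $\omega_k=\min(\beta_k,\omega)$ and $\rho=\sqrt{2\delta/\omega_k}$.

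Truncate $P,Q$ at their first nodes with $w_l\ge\omega_k$, obtaining $P',Q'$. Eq. 13 for $(P',Q)$ and $(P',Q')$ shows that both $y_{P'}$ and $y_{Q'}$ are within $2\rho$ of $\bar x$.

Take a path from $\{i,j\}$ to $k$ that attains $\beta_k$, and let $l$ be its last node in $P'\cup Q'$. Form a path $S$ by following the truncated path containing $l$ up to $l$, and then continuing to $k$. Let $T$ be the other truncated path. Then $(S,T)$ is admissible, all weights on $S$ are at most $\beta_k$, and $w_T\ge\omega_k$.

For $S'=S$, and for $S'=S\setminus\{k\}$ if it is nonempty, Eq. 13 gives
$$\Big|\sum_{a\in S'}W_a(z_a-y_T)\Big|\le Cw_{S'}|y_{S'}-y_T|\le C\sqrt{\delta\,(w_{S'}+w_{S'}^2/\omega_k)}\le CN\beta_k\rho.$$
Subtracting the two sums and replacing $y_T$ by $\bar x$ yields
$$|W_k(z_k-\bar x)|\le2CN\beta_k\rho+2C\beta_k\rho\le3CN\beta_k\rho.$$
Each term of Eq. 6 is thus at most $18N^2C^2\delta$, as required.

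*Step 2: a separated partition.* Put $D=5nm\log(4C)$. The hypothesis and Step 1 give an admissible pair with $d(S,T)\ge N^2D$. Start with the parts $S$, $T$ and all remaining singletons. Repeatedly merge adjacent parts with $d<D$, but never merge the part of $i$ with the part of $j$.

By Eq. 12, a merge moves the mean of a participating part $A$ by less than $\sqrt D$ in the $W_A$-norm. It therefore moves the means of the two distinguished parts by less than $\sqrt D$ in the fixed $H_{ST}$-norm, and it moves at most one of them. There are at most $N-2$ merges. The final distinguished parts $S'',T''$ satisfy
$$\sqrt{d(S'',T'')}\ge\|y_{S''}-y_{T''}\|_{H_{ST}}\ge2\sqrt D.$$
Thus all adjacent parts have $d\ge D$.

*Step 3: a fixed point.* For this partition, the quadratic term of Eq. 4 is $\frac12\sum_A\|x_A-y_A\|_{W_A}^2$ plus a constant. Consider the region $\sum_A\|x_A-y_A\|_{W_A}^2\le D/4$. There, Eq. 12 gives $\|x_A-x_B\|_{H_{AB}}\ge\frac12\|y_A-y_B\|_{H_{AB}}$ for adjacent parts. Hence
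$$|x_A-x_B|\ge|y_A-y_B|/(2\sqrt C)>0.$$
On the boundary of the region,
$$\mathcal E(x)-\mathcal E(y)\ge D/8-\tfrac12nm\log(4C)>0.$$
The minimum over the region is therefore interior. It is balanced and has $x_i\ne x_j$. ∎

## B Proof of Theorem 3.4

The condition number of a positive definite $2\times2$ matrix is at most $\mathrm{tr}^2/\det$. The three traces are $K+74/3$, $26K+17$ and $9+226/K$. The determinants are $2K/3$, $K$ and $9/K$. This gives the bound $700K$, and also $W_2\succeq I/27$ and $\|W_3\|\le10$. Note that $W_1z_1=5(1,-5)$.

**(a)** Take
$$x_1=(6,0),\quad x_2=(5,1),\quad x_3=(5,\tfrac13),\quad F_{12}=(1,-1),\quad F_{23}=(0,3).$$
Then $W_1x_1=(4,-24)$, $W_2x_2=(1,-4)$ and $W_3x_3=(0,3)$. Eq. 3 holds with $n=2$, and $x_2\ne x_3$.

**(b)** Suppose $x$ is balanced for $tZ$ and $x_2\ne x_3$. Write $x_k=(\xi_k,\eta_k)$, $F=F_{12}$, $H=F_{23}$ and $R=|x_2|$. The equations at nodes 1 and 2 are
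$$W_1x_1+F=5t(1,-5),\qquad F=W_2x_2+H. \tag{14}$$
By Eq. 5, $|H|\le10R$ and
$$|F|R\ge x_2^TF\ge R^2/27+2.$$
Thus $R\le27|F|$ and $|x_1-x_2|\le2/|F|\le R$. In particular, $|x_1|\le2R$.

Put $a=\frac23(\xi_1-6\eta_1)$, $b=\xi_2-4\eta_2$ and $\rho=\xi_2-5\eta_2$. Then $|a|\le8.2R$ and $|b|\le4.2R$. The first coordinate of the first equation in (14) gives $5t\le|a|+|F|\le223|F|$. Since $t\ge200$,
$$|x_1-x_2|\le0.45.$$

Eliminating $F$ from Eq. 14 gives
$$a(1,-6)+K\eta_1(0,1)+b(1,-4)+K\rho(1,-5)+H=5t(1,-5).$$
Taking inner products with $(5,1)$ and $(1,0)$, we obtain
$$K|\eta_1|\le64R,\qquad K|\rho|\le5t+23R.$$
Since $x_2=\rho(1,0)+\eta_2(5,1)$ and $|\eta_2|\le|\eta_1|+0.45$,
$$R\le|\rho|+5.1|\eta_2|\le5t/K+350R/K+2.3.$$
For $t\le K^{3/2}/10$ and $K\ge10^4$, this implies $R\le0.55\sqrt K$, and then $|\eta_2|\le0.81$. Therefore
$$\|x_2\|_{W_3}^2\le9(0.81)^2+(0.55+0.13)^2<7.$$
Eq. 5 requires this quantity to be at least $8$, a contradiction.

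**(c)** For $t=K^{3/2}/10$, parts (a) and (b) force $d(Z)\ge B_0$ and $t^2d(Z)<B_1$. ∎

## C Proof of Corollary 3.5

*Lower bound.* For $n=2$, take $K=C/700$ in Theorem 3.4.

Any instance can be raised from dimension $n_0$ to $n>n_0$ as follows. Append zero coordinates to each $z_k$. Extend $W_k$ block-diagonally by its first diagonal entry times the identity, and multiply all precisions by $n/n_0$. The new coordinates vanish in every E-step, and Eq. 3 is preserved on multiplying the forces by $n/n_0$. Condition numbers and consistency are unchanged.

*Upper bound.* Fix a network, its covariances and a pair. Let $\tau$ be the supremum of $1$ and all $t^2$ such that, for some $Z$, the pair is inconsistent for $Z$ and consistent for $tZ$. As in App. B(c), every test has gap at least $\tau$.

Conversely, define
$$d(Z)=\sup\{u^{-2}:u>0,\ \text{the pair is inconsistent for }uZ\},$$
with $\sup\emptyset=0$. This is finite by Theorem 3.3(a). It is a test with $B_0=1$ and any $B_1>\tau$. Hence the infimal gap is exactly $\tau$.

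Eq. 3 is polynomial, and there are finitely many graphs on at most $N$ nodes. The function $g_{N,n}$, which is finite by Theorem 3.3, is therefore definable by a first-order formula over the reals. We use two standard facts [12]. Such a function is semialgebraic, by the Tarski–Seidenberg theorem. A positive semialgebraic function of $C$ is asymptotic to $aC^q$ at infinity, for some $a>0$ and rational $q$, by its Puiseux expansion.

Theorem 3.3 gives $g_{N,n}(C)=O(C^3\log C)$, which forces $q\le3$. ∎

## D Proof of Theorem 4.1

By the padding in App. C, it suffices to treat $n=3$. Write $x=(\xi,\eta,\zeta)$. We reduce from satisfiability of a CNF formula with $\nu$ variables and $M$ clauses. By adding tautological clauses, assume that each variable occurs with both signs.

### D.1 The network

Create a *white* node for each occurrence of a literal. Create *red* nodes $u_0,\dots,u_\nu$, and join $u_{h-1}$ to $u_h$ by two branches. One passes through all positive occurrences of variable $h$, and the other through all negative ones. Insert a new red node between consecutive white nodes of a branch. Create *blue* nodes $b_0,\dots,b_M$, and join each occurrence in clause $l$ to $b_{l-1}$ and $b_l$. Call this graph the *gadget*.

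A *routing* is a pair of disjoint paths in the gadget: $P$ from $u_0$ to $u_\nu$ with no blue node, and $Q$ from $b_0$ to $b_M$ with no red node. The path $P$ selects one literal per variable, which we declare false. The path $Q$ selects in each clause an occurrence that is not on $P$. Thus a routing exists exactly when the formula is satisfiable.

Attach a leaf $p$ to $r=b_M$. The pair to be tested is $\{r,p\}$. Let $L$ be the number of nodes and edges so far, increased if necessary to a large absolute constant. Below, $c>0$ and all constants in $O(\cdot)$ are absolute. Put
$$B=L^3,\qquad A=L^4,\qquad\lambda=L^9,\qquad K=\lambda^{\lceil30/\epsilon\rceil}.$$

Add a node $a$. Join $a$ to $u_0$ by a *bundle* of $\lambda^7$ paths of length two, and join $u_\nu$ to $b_0$ by a bundle of $\lambda^3$ such paths. Their middle nodes are *gray*. The precisions are as follows.

| Node | $x^TWx$ |
|---|---|
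| $a$ | $\lambda^{14}\xi^2+K(\eta^2+\zeta^2)$ |
| red | $x^Tx+K(\xi-\eta)^2+K(\eta-\zeta)^2$ |
| blue | $x^Tx+K(\xi-\eta)^2+K\eta^2$ |
| white | $x^Tx$ |
| gray | $x^Tx/K$ |
| $p$ | $(\xi^2/K+\eta^2+\zeta^2)/B^2$ |

Call the terms with coefficient $K$ *heavy*. For a red node they vanish on the line $\mathbb R(1,1,1)$, and for a blue node on the line $\mathbb R(0,0,1)$. In both cases they are at least $cK$ times the squared distance to that line.

All measurements are zero except $z_a$, which is defined by
$$W_az_a=3A\lambda^{14}(1,-1,0).$$

The instance has polynomial size, $C=3K+1$ and $N\le C^\epsilon$. Put $t_{\max}=K^{3/2}/(3A\lambda^{14})$. Then $t_{\max}^2\ge K^3/\lambda^{29}\ge C^{3-\epsilon}$. The next two subsections complete the reduction.

### D.2 A routing implies inconsistency for $Z$

Given a routing, add the gray nodes of the first bundle to $P$ and those of the second to $Q$. Use the parts $\{a\},P,Q,\{p\}$, together with the components $R$ of the rest of the gadget. Let $x^0$ be given by
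$$x_a^0=z_a,\quad x_P^0=(A,A,A),\quad x_Q^0=(0,0,A),\quad x_p^0=x_R^0=0.$$
Let $\Omega$ be the compact region defined by
$$|x_a-z_a|\le\lambda^{-7},\quad|x_P-x_P^0|\le\lambda^{-3},\quad|x_Q-x_Q^0|\le\lambda^{-1},$$
$$|x_R|\le1\ \text{ for all }R,\quad\eta_p^2+\zeta_p^2\le B^2,\quad|\xi_p|\le A.$$
Adjacent parts have different values throughout $\Omega$. We compare the terms of Eq. 4 with their values at $x^0$.

1. The quadratic terms of $a$, $p$ and each $R$ vanish at $x^0$. Each is at least $1/2$ when the constraint on $x_a$, $(\eta_p,\zeta_p)$ or $x_R$, respectively, is tight.

2. The non-heavy quadratic terms of $P$ and $Q$ change by $O(LA/\lambda)$. The logarithms on gadget edges change by $O(L/A)$ in total.

3. We have $|x_Q-x_p|=\sqrt{A^2+\xi_p^2}+O(B)$. The corresponding term decreases by at most $O(1/L)$. When $|\xi_p|=A$, it increases by at least $\frac32\log2-O(1/L)$.

4. Consider a bundle of $\mu$ paths, directed from $a$ to $P$ or from $P$ to $Q$, together with the heavy terms of its downstream part. The upstream value is within $2/\mu$ of $(3A,0,0)$ or $(A,A,A)$, respectively. Replacing it by that point changes the bundle's logarithms by $O(1/A)$.

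   Let $D$ be that point minus the downstream value in $x^0$. Then $D=(2A,-A,-A)$ or $D=(A,A,0)$, which is orthogonal to the downstream line. Let $\delta$ be the downstream displacement, and $\delta_\perp$ its component orthogonal to the line. Since $|D-\delta|^2=|D|^2-2D^T\delta_\perp+|\delta|^2$, the remaining change is at least
   $$c\mu|\delta|^2/A^2-O(\mu|\delta_\perp|/A)+cK|\delta_\perp|^2\ \ge\ c\mu|\delta|^2/A^2-O(\mu^2/K).$$
   When the downstream constraint is tight, $\mu|\delta|^2/A^2=L$.

Summing, $\mathcal E(x)\ge\mathcal E(x^0)+1/2-O(1/L)$ on the boundary of $\Omega$. The minimum over $\Omega$ is therefore interior. It is balanced and has $x_p\ne x_r$.

### D.3 Inconsistency for $tZ$ with $t\le t_{\max}$ implies a routing

Let $x$ be balanced for $tZ$, with $x_p\ne x_r$. A *cluster* is a component of the graph formed by the edges of length at most $1$. A simple path has $O(L)$ nodes, so each cluster has diameter $O(L)$. Each edge leaving a cluster carries a force of size less than $3$.

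For any node set $X$ not containing $a$, multiply Eq. 3 by $x_k$ and sum over $X$. Internal edges have $F_{kl}^T(x_k-x_l)\ge0$, so
$$\sum_{k\in X}\|x_k\|_{W_k}^2\le\sum_{k\in X,\ l\notin X,\ l\sim k}F_{lk}^Tx_k. \tag{15}$$
If $X$ has no red node, its precisions do not couple $\zeta$ to the other coordinates. Eq. 15 then also holds for the $\zeta$-coordinate alone.

Let $U$ be a cluster containing a red or blue node $k$. We need two facts about $U$ and one about bundles.

*(i) If $a\in U$, then $|\xi_k|\le\sqrt K+O(L^2)$ and $|\eta_k|+|\zeta_k|=O(L^2)$.*

Here $W_U\succeq cKI$. Summing Eq. 3 over $U$ and using the diameter bound gives $W_Ux_k=tW_az_a+O(KL^2)$. Let $q\ge1$ count the red and blue nodes of $U$, and set
$$x^*=\big(3tA\lambda^{14}/(qK),\,0,\,0\big).$$
Then $|x^*|\le\sqrt K$. The heavy part of $W_U$ maps $x^*$ exactly to $tW_az_a$. The rest maps it to a vector of size $O(\lambda^{14}\sqrt K)=O(K)$. Hence $|x_k-x^*|=O(L^2)$.

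*(ii) If $a\notin U$, then every red or blue node of $U$ is within distance $1$ of its line.*

The right side of Eq. 15 for $X=U$ is $O(\lambda^7(|x_k|+L))$, and the left side is at least $|x_k|^2$. Thus $|x_k|=O(\lambda^7)$, and the heavy terms sum to $O(\lambda^{14})$. The claim follows from $K\ge\lambda^{30}$.

*(iii) If the ends $k,k'$ of a bundle lie in different clusters, its total force on $k$ is $\gamma x_{k'}-\gamma'x_k$ for some $0\le\gamma\le\gamma'$.*

Let $\alpha,\alpha'$ be the inverse variances joining a gray node to $k,k'$. Eliminating that node shows that its force on $k$ is
$$\frac{\alpha\alpha'x_{k'}-\alpha(\alpha'+1/K)x_k}{\alpha+\alpha'+1/K}.$$
At most one of $\alpha,\alpha'$ is infinite, and in that case the formula holds as a limit. Summing over the bundle proves (iii).

*The blue path.* Let $U$ be the cluster of $r$. By Eq. 5,
$$\xi_r^2/K+\eta_r^2+\zeta_r^2\ge12B^2.$$
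Since $B=L^3$, fact (i) shows that $a\notin U$. By (ii), $x_r$ is within distance $1$ of the blue line, so $|\zeta_r|\ge3B$. Its distance from the red line is then at least $cB$. By (ii) and the diameter bound, $U$ has no red node.

Apply the $\zeta$-version of Eq. 15 to the non-gray nodes of $U$. The left side is at least $\zeta_r^2$. Edges outside the bundles contribute at most $3L(|\zeta_r|+O(L))<\zeta_r^2$ to the right side. So a bundle must contribute a positive amount. This forces $b_0\in U$ and, by (iii),
$$|\zeta_{u_\nu}|>|\zeta_{b_0}|\ge2B.$$

*The red path.* Let $U'$ be the cluster of $u_\nu$. Fact (i) shows that $a\notin U'$. As above, (ii) shows that $U'$ has no blue node. It also gives
$$|x_{u_\nu}|\ge\sqrt3\,|\zeta_{u_\nu}|-O(1)>|\zeta_{b_0}|+1\ge|x_{b_0}|.$$

Apply Eq. 15 to the non-gray nodes of $U'$. By (iii) and the last inequality, the second bundle contributes at most zero. If $u_0\notin U'$, the first bundle contributes nothing either. We would then have $|x_{u_\nu}|^2\le3L(|x_{u_\nu}|+O(L))$, contradicting $|x_{u_\nu}|\ge2B$. Hence $u_0\in U'$.

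Thus $U$ contains a path from $b_0$ to $b_M$ with no red node, and the disjoint cluster $U'$ contains a path from $u_0$ to $u_\nu$ with no blue node. Neither cluster contains both ends of a bundle, so both paths lie in the gadget. They form a routing. ∎
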